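# Topic Discovery with Rare Novel Words: The Optimal Rate at Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many documents are needed to estimate a separable topic matrix whose novel words may be rare. The bound of Ding, Rohban, Ishwar and Saligrama (2013) grows as $\eta^{-8}$, where $\eta$ is the smallest word frequency. For a fixed number $K$ of topics, we prove upper and lower bounds that match up to a logarithm in a small neighborhood of every full-rank prior. At high accuracy the correct exponent is $2-1/D$, where $D$ is an invariant of the prior. A topological obstruction forces $D\ge 2K-3$, so the exponent 8 can be lowered to $2-\frac1{2K-3}$ and no further. Generic priors, including almost every logistic normal, attain this limit exactly when documents have at least $2K-2$ words. For $K\ge3$, Dirichlet priors have the worst possible exponent, which is 2. At fixed accuracy the contrast is between $\eta^{-1}$ and $\eta^{-2}$ documents, and methods that count only word pairs or triples need $\eta^{-2}$ at every prior.

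## 1. Introduction

A corpus consists of $M$ independent documents, each a sequence of $N\ge2$ words from a vocabulary of size $W$. The $K\ge2$ topics are the columns of an unknown column-stochastic $W\times K$ matrix $\beta$ with rows $\beta_i$. A document is produced by drawing a weight vector $\theta$ from a prior $\pi$ on the probability simplex in $\mathbb R^K$, and then drawing $N$ independent words from $\beta\theta$. We write $a=\mathbb E\theta$ and $R=\mathbb E\theta\theta^\top$. Word $i$ has frequency $f_i=\beta_ia$, and $\eta$ is a lower bound on all frequencies. Documents are short, in the sense that $N\eta\le1$. The task is to estimate every entry of $\beta$ to within $\epsilon$, up to relabeling the topics.

**Definition 1 (Separability).** A word is *novel* for topic $k$ if its row of $\beta$ is supported exactly on $\{k\}$. The matrix $\beta$ is *separable* if every topic has a novel word.

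Ding et al. (2013, Theorem 4) recover a separable $\beta$ under two conditions on the first two moments of an otherwise unknown prior. Their bound on $M$ contains the term $W^4\eta^{-8}\epsilon^{-4}$, and they single out $\eta^{-8}$ as the dominant factor in their analysis. They also suggest that the cross-document patterns of words withstand sampling noise better than co-occurrence statistics do. We ask how far the exponent can be lowered, and whether anything beyond co-occurrences helps.

Both answers depend on a number $D(\pi)\in\{1,2,\dots,\infty\}$, which we call the *degree* of the prior. For fixed $K$ and $N$, and up to a factor $\log W$, the number of documents needed near $\pi$ is of order

$$
\min\{\eta^{-1}\epsilon^{-2D},\ \eta^{-2+1/D}\epsilon^{-2}\}\quad\text{if }N>D,\qquad\qquad \eta^{-2}\epsilon^{-2}\quad\text{if }N\le D. \tag{1}
$$

Our theorems also give the exact dependence on $N$. We show that the smallest possible degree is $2K-3$, that this is the generic value, and that Dirichlet priors have infinite degree when $K\ge3$. Finally, counts of tuples of at most $D$ words cannot improve on $\eta^{-2}\epsilon^{-2}$, even when the documents are longer.

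## 2. Related Work

Separability comes from Donoho and Stodden (2003). Arora et al. (2012, 2013) gave polynomial-time estimators whose sample bounds scale as $p^{-6}$, where $p\ge\eta$ is the probability of a novel word within its topic. Ding et al. (2015) characterized the priors under which consistent estimation is possible. These algorithms all work with word pairs. The method of Anandkumar et al. (2012) uses triples and assumes a Dirichlet prior.

Bing et al. (2020) and Ke and Wang (2024a,b) established the $\ell_1$ minimax rate $\sqrt{W/(MN)}$, up to logarithms, under further conditions on the topics. The closest upper bound is Theorem 3 of Ke and Wang (2024b). It gives row-wise relative error $O(\sqrt{W\log M/(MN\lambda^2)})$, where $\lambda$ is the least eigenvalue of a topic overlap matrix and $\eta\asymp1/W$. Separability guarantees only $\lambda\gtrsim\eta$, so this yields the exponent 3 in the worst case.

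Without separability, Wang (2019) studies rates for a known prior. Nguyen and Ho (2026) obtain minimax rates for exactly Dirichlet priors and show that identifiability requires $2K$ words. For mixtures of $K$ topics the corresponding length is $2K-1$ (Rabani et al., 2014).

Several of our tools are borrowed. Using powers of a noisy measurement as instruments goes back to Geary (1942), and finiteness of our degree is a form of the completeness condition of Newey and Powell (2003). Our lower bound uses moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). Proposition 1 applies the method of Hopf (1940) and Stiefel (1940). Proposition 2 uses the dominant-term argument of tropical geometry. Lemma 5 is a smoothing estimate of a standard kind; see Roos (2010) for related results.

**Major Differences:** In our setting two words per document already identify $\beta$. The threshold $2K-2$ therefore marks a change of rate inside an identifiable model. We make no assumption on $\beta$ beyond separability and the frequency bound, and we find the rate separately at each prior. To our knowledge, neither the fractional exponent nor its dependence on the prior was known.

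**Organization:** Section 3 defines and computes the degree. Section 4 describes the estimator, Section 5 states the sample bounds, and Section 6 gives examples. The remaining proofs are in the Supplementary Materials.

## 3. Prior Geometry

Apart from $\theta$, $a$ and the basis vectors $e_k$, all vectors are rows. We write $\mathbf 1$ for the all-ones row and $\|\cdot\|$ for the largest absolute entry.

A rare word seldom shares a document with another rare word, but it often shares one with a frequent word. The probability of that frequent word in the document is a linear form $x=u\theta$. Its frequencies in $j$ disjoint parts of the document give an unbiased estimate of $x^j$. Projecting the cross-document pattern of word $i$ on these estimates measures $\mathbb E[(\beta_i\theta)x^j]$. The degree records how many powers are needed for these projections to determine $\beta_i$.

**Definition 2 (Degree).** Let $x=u\theta$ with $u\notin\mathbb R\mathbf 1$, and let $y=v\theta$ with $v\ne0$. The pair $(x,y)$ is *blind up to order $n$* if $\mathbb E[yx^j]=0$ for $0\le j\le n$. The *degree* $D(\pi)$ is the least $n$ for which no such pair exists. It is $\infty$ if there is no such $n$.

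Blindness is unaffected by adding a constant to $x$ or by rescaling either form. With $d=K-1$, we may therefore use the coordinates

$$
x=\sum_{k=1}^d u_k\theta_k,\qquad y=v_0+\sum_{k=1}^d v_k\theta_k,\qquad u\ne0,\ v\ne0. \tag{2}
$$

**Proposition 1.** *Every prior satisfies $D(\pi)\ge2K-3$.*

**Proof.** Use (2) with $(u,v)\in S^{d-1}\times S^d$. The function $\mathbb E[yx^j]$ is odd in $v$ and has parity $(-1)^j$ in $u$. It is thus a section of $L_1^{\otimes j}\otimes L_2$ over $\mathbb{RP}^{d-1}\times\mathbb{RP}^d$, where $L_1,L_2$ are the tautological line bundles.

The mod 2 cohomology ring of the base is $\mathbb F_2[h_1,h_2]/(h_1^d,h_2^{d+1})$, with $h_i=w_1(L_i)$. The direct sum of these line bundles over $0\le j\le2d-2$ has top Stiefel–Whitney class

$$
\prod_{j=0}^{2d-2}(jh_1+h_2)=h_2^d(h_1+h_2)^{d-1}=h_1^{d-1}h_2^d\ne0 .
$$

A bundle with a nowhere-zero section has vanishing top class (Milnor and Stasheff, 1974, §4). Hence the sections have a common zero, which is a pair blind up to order $2d-2=2K-4$. ∎

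The logistic normal prior of the correlated topic model (Blei and Lafferty, 2007) is given by $\theta_k=e^{Z_k}/(1+\sum_{l\le d}e^{Z_l})$ for $k\le d$, where $Z\sim\mathcal N(\mu,\Sigma)$ and $\Sigma\succ0$.

**Proposition 2.** *The logistic normal prior has degree $2K-3$ for Lebesgue-almost every $(\mu,\Sigma)$. The priors of degree $2K-3$ form an open dense set in the weak topology.*

The proof is in Section A.2.

**Proposition 3.** *If $K\ge3$, every Dirichlet prior has infinite degree.*

**Proof.** Under $\mathrm{Dir}(\alpha)$, the ratio $\theta_2/(\theta_2+\theta_3)$ is independent of $(\theta_1,\theta_2+\theta_3)$ and has mean $\alpha_2/(\alpha_2+\alpha_3)$. So $x=\theta_1$ and $y=\alpha_3\theta_2-\alpha_2\theta_3$ satisfy $\mathbb E[y\mid x]=0$. ∎

## 4. Proposed Algorithm

The estimator has three steps.

**(1) Probe Selection:** Choose a vector $\phi$ of statistics of a document, called a *probe*.

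**(2) Novel Word Detection:** Project every word on the probe, and find $K$ approximate extreme points.

**(3) Topic Estimation:** Regress the *centered* projections on these points. Centering makes an error in the extreme points matter only in proportion to how much the topics differ.

The inputs are $K,D,\eta,\epsilon$ and a failure probability $\delta$. When $N>D$, put

$$
\tau^2=\max\{\epsilon^2,\ (N\eta)^{1/D}/N\}. \tag{3}
$$

Cut each document into $D+1$ equal blocks if $N>D$, and into two equal blocks otherwise, discarding leftover words. Let $X_i^b$ be the relative frequency of word $i$ in block $b=0,1,\dots$. Every expectation below is estimated by a median of means with $\Theta(\log(W/\delta))$ groups.

### 4.1 Probe Selection

> **Algorithm 1** (first half of the corpus)
>
> 1. For each word $i$, let $\tilde f_i$ estimate $\mathbb EX_i^0$. Let $Q_i$ estimate $\frac12\mathbb E(X_i^0-\bar X_i^0)(X_i^1-\bar X_i^1)$, where $X,\bar X$ range over disjoint pairs of documents. Let $i^*$ maximize $Q_i$.
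> 2. If $N>D$ and $Q_{i^*}\ge\tau^2$, set $\tilde s=\sqrt{Q_{i^*}}$ and return the *power probe* $\phi_j=\prod_{b=1}^j\big((X_{i^*}^b-\tilde f_{i^*})/\tilde s\big)$, $0\le j\le D$.
> 3. Otherwise, if $N>D$ and $\tau=\epsilon$, output $\hat\beta_i=\tilde f_i\mathbf 1$ and stop.
> 4. In all remaining cases return the *pair probe* $\phi_j=X_j^1/\tilde f_j$, $1\le j\le W$.

### 4.2 Novel Word Detection and Topic Matrix Estimation

> **Algorithm 2** (second half of the corpus)
>
> 1. Let $\hat f_i,\hat m_i,\hat m$ estimate $\mathbb EX_i^0$, $\mathbb E[X_i^0\phi]$ and $\mathbb E\phi$. Put $\hat Y_i=\hat m_i/\hat f_i$.
> 2. Choose $i_1,\dots,i_K$ to minimize the largest $\|\cdot\|$-distance from a point $\hat Y_i$ to the convex hull of $\hat Y_{i_1},\dots,\hat Y_{i_K}$. Let $\hat H$ have these $K$ rows.
> 3. Let $\hat a$ minimize $\|\hat m-\hat a^\top\hat H\|$ over $\mathbb R^K$. Put $\hat G=\mathrm{diag}(\hat a)\hat H$.
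> 4. Let $\hat z_i$ minimize $\|\hat m_i-\hat f_i\hat m-\hat z_i\hat G\|$ over $\mathbb R^K$. Output $\hat\beta_i=\hat f_i\mathbf 1+\hat z_i$.

Exhaustive search and linear programming carry out these steps in polynomial time for fixed $K$.

## 5. Statistical Complexity Analysis

Ding et al. (2013) assume the following two conditions.

$(P1)$ The matrix $R$ is positive definite. This implies $a_k>0$ for all $k$.

$(P2)$ For all $k\ne l$, $R_{kk}/a_k^2>R_{kl}/(a_ka_l)$.

We need only $(P1)$. Both conditions are open, so when $\pi$ satisfies both, our lower bounds hold within their class.

Fix $\pi$ satisfying $(P1)$ and write $D=D(\pi)$. For $0<\rho\le1$, let $\mathcal B$ be the closed ball of radius $\rho$ around $\pi$ in the Wasserstein distance with cost $\|\theta-\theta'\|_1$. Let $\mathcal M$ be the class of models with a prior in $\mathcal B$, a separable $W\times K$ topic matrix, and all frequencies at least $\eta$. The loss is

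$$
\mathrm{err}(\hat\beta,\beta)=\min_\sigma\max_{i,k}|\hat\beta_{ik}-\beta_{i\sigma(k)}|,
$$

where $\sigma$ ranges over permutations. Let $M^*$ be the least number of documents with which some estimator has loss at most $\epsilon$, with probability at least $1-\delta$, on every model in $\mathcal M$. The estimator may know $\pi$ and $\rho$. With $\tau$ from (3), define

$$
\Phi=\frac1{N\eta\epsilon^2}\left(1+\frac{\tau^2}{(N\tau^2)^D}\right)\quad\text{if }N>D,\qquad\qquad\Phi=\frac1{(N\eta\epsilon)^2}\quad\text{if }N\le D.
$$

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $K,\pi,\rho$.

### 5.1 Lower Bound

**Theorem 1.** *Suppose $W\ge K+3$, $\max(N,W)\,\eta\le c$, $\epsilon\le c$ and $\delta\le1/8$. Then*
$$M^*\ge c\,\Phi\log(1/\delta).$$
*This holds even if the novel words are given to the estimator.*

*Proof Sketch.* Take a pair $(x,y)$ that is blind below order $D$. Let the frequent words depend on $\theta$ only through $x$, with amplitude $s$. Change the probability of one novel word from $p\theta_k$ to $p(\theta_k+ty)$, where $p\asymp\eta$. The result is again a separable model with a nearby prior, and its topic matrix has moved by about $ts$.

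A document reveals the change only if it contains two rare words, or one rare word together with at least $D$ frequent words. The divergence per document is $O\big(t^2N\eta\,[(Ns^2)^D+N\eta]\big)$. We set $ts\asymp\epsilon$ and optimize over $s$. The full proof is in Section A.3. ∎

### 5.2 Matching Upper Bound

**Theorem 2.** *Let $\rho$ be sufficiently small in terms of $\pi$. Suppose $N\eta\le1$, $\epsilon\le1$ and $\delta\le1/2$. Then*
$$M^*\le C\,\Phi\log(W/\delta).$$
*The bound is attained by the algorithm of Section 4, run with accuracy parameter $\epsilon/C$.*

*Proof Sketch.* Let $s$ be the largest standard deviation of a word probability $\beta_i\theta$. An error $\Delta$ in the extreme points contributes only $O(s\Delta)$ to the loss. If $s\gtrsim\tau$, the power probe makes $\Delta$ small enough. Otherwise $s$ itself is small, and the pair probe or the word frequencies suffice. The full proof is in Section A.4. ∎

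### 5.3 Limits of Co-occurrence Statistics

The *order-$q$ counts* of a corpus record, for each set of $q$ positions and each $q$-tuple of words, how many documents show that tuple at those positions. The order-2 counts determine the usual co-occurrence matrix. They also determine the split-document matrix and the row sums used by the data dependent projection method of Ding et al. (2013), since splitting by position is equal in law to splitting at random.

**Theorem 3.** *Fix $N$, $W\ge K+3$ and $q\le\min(N,D)$. There is $c'>0$, depending also on $N$ and $W$, with the following property for all $\eta,\epsilon\le c'$. If an estimator sees only the order-$q$ counts, and has loss at most $\epsilon$ with probability at least $7/8$ throughout $\mathcal M$, then $M\ge c'(\eta\epsilon)^{-2}$.*

*Proof Sketch.* In the two models of Theorem 1, documents with one rare word may have different laws, but they contribute the same expected counts. Summing over documents hides the remaining difference, however large $M$ is. The full proof is in Section A.5. ∎

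Combining these bounds with Section 3 gives the main result.

**Theorem 4.** *Fix $K\ge3$, $N$ and $\delta$, let the constants depend on them, and assume the conditions of Theorems 1 and 2.*

1. *At every prior,*
$$M^*\gtrsim\min\big\{\eta^{-1}\epsilon^{-(4K-6)},\ \eta^{-2+\frac1{2K-3}}\epsilon^{-2}\big\}.$$
2. *If $N\ge2K-2$, this bound is attained up to a factor $O(\log W)$ at an open dense set of priors, and at almost every logistic normal prior.*
3. *If $N\le2K-3$, or if $\pi$ is Dirichlet, then $M^*$ is of order $(\eta\epsilon)^{-2}$ up to a factor $O(\log W)$.*

**Proof.** For fixed $N$, $\Phi$ has the order shown in (1), which is nondecreasing in $D$. Apply Theorems 1 and 2 and Propositions 1–3. ∎

## 6. Examples

**Two topics.** Under $(P1)$, the forms $1$ and $x$ span all linear forms, so $D=1$. The rate is $1/(N\eta\epsilon^2)$ at every such prior.

**Three topics.** Let $\pi$ be uniform on $e_1,e_2,e_3$ and $w=(\frac12,\frac13,\frac16)^\top$. Then $R=(I+ww^\top)/4$. The ratios $R_{kl}/(a_ka_l)$ are at least $2$ on the diagonal and at most $1/3$ off it, so $(P1)$ and $(P2)$ hold.

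Since $w$ is interior to the triangle, a nonconstant $x$ agrees on at most one pair of the four points. Cubic polynomials in $x$ include the indicators of its level sets. Hence a form $y$ that is blind up to order 3 sums to zero on each level set. The vector sums of the level sets span $\mathbb R^3$, because the coordinates of $w$ are distinct and positive. Thus $y=0$, and $D=3$ by Proposition 1.

For $\epsilon\le\eta^{1/6}$, the rate is therefore $\eta^{-5/3}\epsilon^{-2}$ with four words per document, and $\eta^{-2}\epsilon^{-2}$ with three.

**Longer documents.** If $N>D$ and $N\ge\eta^{-1/2}$, then $\Phi\asymp1/(N\eta\epsilon^2)$. Up to a logarithm, it suffices to see each word about $\epsilon^{-2}$ times. Near a Dirichlet prior with $K\ge3$, the cost is larger by the factor $1/(N\eta)$.

## 7. Conclusion and Discussion

Table 1 compares the bounds at high accuracy, for fixed $K$ and with the dependence on $N$ and logarithms suppressed.

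| Source | Setting | Documents | Type |
|---|---|---|---|
| Ding et al. (2013), estimation term | $(P1)$, $(P2)$ | $W^4\eta^{-8}\epsilon^{-4}$ | upper |
| Arora et al. (2012) | $(P1)$ | $\eta^{-6}\epsilon^{-2}$ | upper |
| Ke and Wang (2024b) | $\eta\asymp1/W$, further conditions | $\eta^{-3}\epsilon^{-2}$ | upper |
| Theorem 4 | near a Dirichlet prior, or $N\le2K-3$ | $\eta^{-2}\epsilon^{-2}$ | tight |
| Theorem 4 | near a generic prior, $N\ge2K-2$ | $\eta^{-2+1/(2K-3)}\epsilon^{-2}$ | tight |
| Theorem 3 | any prior, counts of order at most $2K-3$ | $\eta^{-2}\epsilon^{-2}$ | lower |

*Table 1. Sample complexity of entrywise topic estimation, $K\ge3$.*

Cross-document patterns can thus be polynomially more informative than co-occurrences. For fixed $N$ and $W$ and a fixed small $\epsilon$, they save a factor of order $1/\eta$ at generic priors once $N\ge2K-2$.

Our constants depend on $K$ and on the prior and may be very large, so the results do not describe growing $K$. A factor $\log W$ separates Theorems 1 and 2. The lower bounds concern estimators that tolerate a small fixed perturbation of the prior, as methods assuming only $(P1)$ and $(P2)$ must. They make no claim about estimators that rely on an exact parametric form.

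# Supplementary Materials

## A. Proofs

### A.1 Compactness Properties of the Degree

**Lemma 1.** *(a) Some pair satisfies $\mathbb E_\pi[yx^j]=0$ for all $j<D$.*

*(b) Suppose $D<\infty$ and $\rho$ is small enough. Then every $\pi'\in\mathcal B$ has degree at most $D$. Moreover, for each $B$ there is $c_B>0$ such that*
$$\max_{j\le D}|\mathbb E_{\pi'}[(v\theta)(u\theta)^j]|\ge c_B\|v\|$$
*whenever $\pi'\in\mathcal B$, $\|u\|\le B$ and $\max_ku_k-\min_ku_k\ge1/B$.*

**Proof.** Pairs may be normalized to lie in a compact set, and $\mathbb E_{\pi'}[yx^j]$ is jointly continuous in $(\pi',u,v)$.

Part (a) is the definition when $D<\infty$. When $D=\infty$, intersect the nested nonempty compact sets of pairs blind up to order $n$.

For (b), the maximum has a positive minimum over normalized pairs at $\pi$, and hence throughout a small ball. This proves the first claim. The maximum is then positive on the compact set of triples $(\pi',u,v)$ in the statement with $\|v\|=1$, which proves the second. ∎

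### A.2 Proof of Proposition 2

For a random vector $U\in\mathbb R^d$ with finite moments, put $U_0=1$ and consider the system

$$
\mathbb E\Big[\Big(\sum_{l=0}^dv_lU_l\Big)\Big(\sum_{k=1}^du_kU_k\Big)^j\Big]=0,\qquad 0\le j\le2d-1. \tag{4}
$$

Its coefficients are the moments of $U$ of order at most $2d$. Let $\mathcal Z$ be the set of moment arrays for which (4) has a *complex* solution with $u\ne0$ and $v\ne0$. The equations are homogeneous in $u$ and in $v$. Projection along a projective variety preserves Zariski-closed sets, so $\mathcal Z$ is algebraic.

By (2) and Proposition 1, a prior has degree $2K-3$ if the moments of $(\theta_1,\dots,\theta_d)$ lie outside $\mathcal Z$.

**Step 1: a lognormal vector outside $\mathcal Z$.** Put $\sigma_0=0$, $\sigma_k=2d^2+k$ for $1\le k\le d$, and $\Lambda=8d\log K$. Let $U_k=\exp(\sqrt\Lambda\,\sigma_kZ)$ for a single standard normal $Z$. Suppose that (4) has a solution. Write $|v_l|=e^{\Lambda\nu_l}$ and $|u_k|=e^{\Lambda\gamma_k}$, allowing exponents $-\infty$, and set

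$$
F_j(l,k)=\nu_l+j\gamma_k+\tfrac12(\sigma_l+j\sigma_k)^2 .
$$

For $j=0$ the term $j\gamma_k$ is omitted.

Equation $j$ expands into at most $K^{2d}=e^{\Lambda/4}$ terms, indexed by sequences $(l,k_1,\dots,k_j)$. Call $\Lambda^{-1}\log|\text{term}|$ the *height* of a term. For $j=0$ the heights are the values of $F_0$. For $j\ge1$ the height is

$$
\nu_l+\sum_i\gamma_{k_i}+\frac12\Big(\sigma_l+\sum_i\sigma_{k_i}\Big)^2=\frac1j\sum_iF_j(l,k_i)-\frac12\sum_{i<i'}(\sigma_{k_i}-\sigma_{k_{i'}})^2 .
$$

So the largest height is $\max F_j$, and any term whose $k_i$ are not all equal is at least $1/2$ lower.

For the sum to vanish, a second term must have height within $1/4$ of the largest. Let $S_j=\{(l,k):F_j(l,k)\ge\max F_j-1/4\}$. Then $S_0$ contains two different values of $l$. For $j\ge1$, $S_j$ contains two different values of $l$ or two different values of $k$.

Let $(l,k)\in S_j$ and $(l',k')\in S_{j'}$ with $j<j'$. Adding the inequalities $F_j(l,k)-F_j(l',k)\ge-\frac14$ and $F_{j'}(l',k')-F_{j'}(l,k')\ge-\frac14$ gives

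$$
(\sigma_l-\sigma_{l'})(j'\sigma_{k'}-j\sigma_k)\le\tfrac12 .
$$

The second factor is at least $(j+1)(2d^2+1)-j(2d^2+d)\ge1$. Hence $l\le l'$.

If also $j\ge1$, use $F_j(l,k)-F_j(l,k')\ge-\frac14$ and $F_{j'}(l',k')-F_{j'}(l',k)\ge-\frac14$. Dividing them by $j$ and $j'$ respectively and adding gives

$$
(\sigma_k-\sigma_{k'})\Big(\sigma_{l'}-\sigma_l+\tfrac12(j'-j)(\sigma_k+\sigma_{k'})\Big)\le\tfrac12 .
$$

The second factor is again at least 1, so $k\le k'$.

Since $l\in\{0,\dots,d\}$, at most $d$ of the sets $S_j$ contain two values of $l$. Since $k\in\{1,\dots,d\}$, at most $d-1$ of those with $j\ge1$ contain two values of $k$. But there are $2d$ equations, a contradiction.

**Step 2: logistic normal priors.** For $t>0$ let $\theta_k=tU_k/(1+t\sum_{l=1}^dU_l)$. As $t\to0$, the moments of $(\theta_1,\dots,\theta_d)/t$ converge to those of $U$ by dominated convergence. The complement of $\mathcal Z$ is open, and rescaling a random vector does not affect the solvability of (4). So for small $t$ this prior has moments outside $\mathcal Z$.

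It is a logistic normal with covariance of rank one. Adding a small multiple of the identity to the covariance gives a nondegenerate logistic normal $\pi^*$ whose moments are still outside $\mathcal Z$.

Choose a polynomial $\Psi$ in the moments that vanishes on $\mathcal Z$ but not at $\pi^*$. Moments of logistic normal priors are Gaussian integrals of bounded functions, so they are real-analytic on the connected set $\{(\mu,\Sigma):\Sigma\succ0\}$. Thus $|\Psi|^2$ is an analytic function of $(\mu,\Sigma)$ that is not identically zero, and its zero set has measure zero.

**Step 3: all priors.** For any prior $\pi$, the value of $\Psi$ at $(1-t)\pi+t\pi^*$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$, which gives density. Openness follows from Lemma 1(b) and Proposition 1. ∎

### A.3 Proof of Theorem 1

**The two models.** Let $a_\wedge=\min_ka_k$, and let $\pi_0$ be the image of $\pi$ under $\theta\mapsto(1-\rho/4)\theta+(\rho/4)a$. This prior has mean $a$ and is within $\rho/2$ of $\pi$. Its coordinates are at least $\kappa=\rho a_\wedge/4\le\rho/8$. It also has degree $D$, because the map is an affine bijection of the hyperplane containing the simplex. In this section $\theta\sim\pi_0$.

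By Lemma 1(a), fix $x=u\theta$ and $y=v\theta$ with $\mathbb E[yx^j]=0$ for all $j<D$. In particular $\mathbb Ey=0$. Normalize so that $\mathbb Ex=0$ and $\|u\|=\|v\|=1$. Choose $l$ with $|v_l|=1$. Since $u$ has entries of both signs, we can choose $k$ with $|u_k-u_l|\ge1/2$.

Let $g$ be the smallest positive difference between entries of $u$, and put $t_0=\min(\kappa/2,g/10)\le1/16$. Let $p=\eta/a_\wedge\le1/4$, $0<s\le1/2$ and $0<t\le t_0$. Define two document laws $P$ and $P'$ by their word probabilities given $\theta$:

| Word | Under $P$ | Under $P'$ |
|---|---|---|
| $j\in\{1,\dots,K\}\setminus\{k\}$ | $p\theta_j$ | $p\theta_j$ |
| $k$ | $p\theta_k$ | $p(\theta_k+ty)$ |
| $0$ | $p$ | $p(1-ty)$ |
| $\pm$ | $(1-2p)(1\pm sx)/2$ | $(1-2p)(1\pm sx)/2$ |

To obtain $W$ words, split the word "$-$" into $W-K-2$ equally likely copies. The choice of copy carries no information. We call the words $0,\dots,K$ *rare*.

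**Lemma 2.** *The laws $P$ and $P'$ come from models in $\mathcal M$ with the same novel words. Their topic matrices satisfy $\mathrm{err}(\beta,\beta')\ge ts/10$.*

**Proof.** Write the two columns of the table as $\beta\theta$ and $\tilde\beta\theta$, representing constants through $\mathbf 1\theta=1$. The matrix $\beta$ is a separable topic matrix, and $\tilde\beta$ has column sums 1. Under both laws the frequencies are $pa_j$, $p$, or at least $1/(4W)$. All of these are at least $\eta$.

Put

$$
L=I+te_kv,\qquad h=\mathbf 1L^{-1}=\mathbf 1-\frac{t}{1+tv_k}v,\qquad\theta'=\mathrm{diag}(h)L\theta,\qquad\beta'=\tilde\beta L^{-1}\mathrm{diag}(h)^{-1}.
$$

Then $\beta'\theta'=\tilde\beta\theta$, $\mathbf 1\theta'=1$, and $\beta'$ has column sums 1. Since $t\le\kappa/2$, we have $\theta'\ge0$ and $\|\theta'-\theta\|_1\le3t\le\rho/2$. So the law of $\theta'$ belongs to $\mathcal B$.

Rows $1,\dots,K$ of $\tilde\beta$ form $pL$, so the same rows of $\beta'$ form the positive diagonal matrix $p\,\mathrm{diag}(h)^{-1}$. Any other row $b$ of $\tilde\beta$ becomes the row $b'$ with

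$$
b'_j=b_j+\frac{tv_j}{1+t(v_k-v_j)}(b_j-b_k).
$$

The entries of $b$ are positive and within a factor 3 of each other, and the fraction has modulus at most $1/8$. Hence $b'_j\ge3b_j/4>0$, and $\beta'$ is a separable topic matrix with novel words $1,\dots,K$.

For the word "$+$", the row $b=(1-2p)(\mathbf 1+su)/2$ is common to $\beta$ and $\tilde\beta$. The formula gives $ts/10\le|b'_l-b_l|\le5ts/4$. Distinct entries of $b$ differ by at least $sg/4\ge5ts/2$. So $b'_l$ is at least $ts/10$ away from every entry of $b$, and no permutation reduces the loss below $ts/10$. ∎

Let $\xi_1,\dots,\xi_{N-1}$ be signs that are independent given $\theta$, each with mean $sx$. Put $\Gamma=\mathbb E\big[\mathbb E[y\mid\xi]^2\big]$.

**Lemma 3.** *We have*
$$\mathrm{KL}(P'\|P)\le\frac{t^2}{\kappa}\big(2Np\,\Gamma+4N^2p^2\big),$$
*where the second term bounds the contribution of documents with at least two rare words. Moreover $\Gamma\le1$. If $N\le D$ then $\Gamma=0$, and if $N>D$ then $\Gamma\le e^2(Ns^2)^D$.*

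**Proof.** Under both laws each position is rare with probability $2p$, independently of the other positions and of $\theta$. Condition on the set of rare positions, and let $m$ be its size. The joint law of $\theta$ and the other words is the same under $P$ and $P'$. So the conditional divergence is zero when $m=0$.

Given $\theta$, a rare word under $P$ equals $k$ with probability $\theta_k/2\ge\kappa/2$ and equals $0$ with probability $1/2$. The law $P'$ moves mass $ty/2$ between these two outcomes. The $\chi^2$ divergence, and hence the KL divergence, is at most $t^2y^2/\kappa$. Revealing $\theta$ can only increase divergence, so $m$ rare words contribute at most $mt^2/\kappa$. Also

$$
\mathbb E[m;\,m\ge2]\le\mathbb E[m(m-1)]\le4N^2p^2 .
$$

When $m=1$, condition on the signs $\xi$ of the other words instead of on $\theta$. The same computation gives $t^2\,\mathbb E[y\mid\xi]^2/\kappa$. Since $\Pr(m=1)\le2Np$, the divergence bound follows.

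Clearly $\Gamma\le1$. For the other claims define

$$
J_0(\xi)=\mathbb E\prod_i(1+sx\xi_i),\qquad J_1(\xi)=\mathbb E\Big[y\prod_i(1+sx\xi_i)\Big]=\sum_{|S|\ge D}s^{|S|}\,\mathbb E[yx^{|S|}]\prod_{i\in S}\xi_i ,
$$

where the expectations are over $\theta$ and $S\subseteq\{1,\dots,N-1\}$. Then $\Gamma$ is the average of $J_1^2/J_0$ over uniform signs. If $N\le D$, the sum is empty.

If $N>D$, we may assume $Ns^2\le1$. Jensen's inequality, $\mathbb Ex=0$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $J_0\ge e^{-Ns^2}\ge1/e$. By orthogonality, the average of $J_1^2$ is at most $\sum_{j\ge D}(Ns^2)^j/j!\le e(Ns^2)^D$. ∎

**Completion of the proof.** Take any $s\in[30\epsilon/t_0,\,1/2]$ and put $t=30\epsilon/s$. By Lemma 2 the two topic matrices are at least $3\epsilon$ apart. A successful estimator therefore tests $P^{\otimes M}$ against $P'^{\otimes M}$ with both error probabilities at most $\delta$.

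The Bretagnolle–Huber inequality bounds the sum of these errors below by $\frac12\exp(-M\,\mathrm{KL}(P'\|P))$; see Tsybakov (2009, Chapter 2). With Lemma 3 and $\delta\le1/8$, this gives

$$
M\gtrsim\frac{s^2\log(1/\delta)}{\epsilon^2N\eta\,(\Gamma+N\eta)} .
$$

If $N\le D$, take $s=1/2$ and use $\Gamma=0$.

If $N>D$, the choice $s=1/2$ gives the first term of $\Phi$. The choice $s=30\tau/t_0$ is admissible when $\epsilon$ and $N\eta$ are small. It makes $\Gamma+N\eta\lesssim(N\tau^2)^D$ by (3), and gives the second term. ∎

### A.4 Proof of Theorem 2

In this section $a$, $R$ and $\mathbb E$ refer to the true prior in $\mathcal B$. Take $\rho$ small enough that $R\succeq cI$ throughout $\mathcal B$, and that Lemma 1(b) applies if $D<\infty$. Then $a_k\ge R_{kk}\ge c$, so $\beta_i\theta\lesssim f_i$. Define

$$
z_i=\beta_i-f_i\mathbf 1,\qquad s_i^2=\mathrm{Var}(\beta_i\theta)=z_iRz_i^\top,\qquad s=\max_is_i .
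$$

Thus $\|z_i\|\asymp s_i\lesssim f_i$. Each block has length of order $N$. Given $\theta$, the blocks are independent, and $X_i^b$ has mean $\beta_i\theta$ and variance $O(f_i/N)$.

A median of means of $n\ge C\log(1/\delta')$ independent copies of a variable errs by at most $C\sqrt{\log(1/\delta')/n}$ standard deviations, with probability at least $1-\delta'$ (Lugosi and Mendelson, 2019). The algorithm estimates $O(W^2)$ expectations. Apply a union bound, conditioning on the first half of the corpus when treating the second. With probability at least $1-\delta$, every estimate errs by at most

$$
\omega=C\sqrt{\log(W/\delta)/M}
$$

standard deviations. We work on this event. By the choice of $M$, we may assume $\omega^2\le c_1/\Phi$ for a constant $c_1$ as small as we wish.

For $V\ge1$, call a probe *$V$-good* if it does not use block 0, if $\mathbb E[\phi_j^2\mid\theta]\lesssim V$ for all $j$, and if $G=\mathbb E[\theta\phi]$ satisfies $\|zG\|\asymp\|z\|$ for all $z\in\mathbb R^K$.

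**Lemma 4.** *Suppose the probe is $V$-good and $\Delta=\omega\sqrt{V/(N\eta)}$ is below a small constant. Then Algorithm 2 has loss $O(\omega\sqrt V+s\Delta)$.*

**Proof.** Put $m_i=\mathbb E[X_i^0\phi]=\beta_iG$ and $m=\mathbb E\phi=\mathbf 1G$. The second moments of $X_i^0$ and $X_i^0\phi_j$ are $O(V(f_i^2+f_i/N))$. Hence

$$
|\hat f_i-f_i|+\|\hat m_i-m_i\|\lesssim\min(\omega\sqrt V,\,f_i\Delta),\qquad\|\hat m-m\|\lesssim\omega\sqrt V\le\Delta. \tag{5}
$$

Let $H=\mathrm{diag}(a)^{-1}G$ and $b_i=\beta_i\,\mathrm{diag}(a)/f_i$. Each $b_i$ is a probability vector, and it equals $e_k^\top$ when $i$ is novel for topic $k$. We have $m_i/f_i=b_iH$ and $\|zH\|\asymp\|z\|$. So (5) gives $\|\hat Y_i-b_iH\|\lesssim\Delta$.

Choosing one novel word per topic makes the objective in step 2 of size $O(\Delta)$, and the minimizer does at least as well. It follows that each $e_k^\top$ is within $O(\Delta)$ of a convex combination of $b_{i_1},\dots,b_{i_K}$. One of these vectors must have $k$-th coordinate at least $1-O(\Delta)>1/2$. Different values of $k$ require different vectors. After relabeling the topics, therefore, $\|\hat H-H\|\lesssim\Delta$.

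We use the following observation twice. Suppose $\|wA\|\gtrsim\|w\|$ for all $w$, and $\|\hat A-A\|\lesssim\Delta$. For small $\Delta$, the matrix $\hat A$ obeys a lower bound of the same form. If $\hat z$ minimizes $\|\hat g-\hat z\hat A\|$, then for every $z$,

$$
\|\hat z-z\|\lesssim\|(\hat z-z)\hat A\|\le2\|\hat g-z\hat A\|\lesssim\|\hat g-zA\|+\Delta\|z\|. \tag{6}
$$

Since $m=a^\top H$, (5) and (6) give $\|\hat a-a\|\lesssim\Delta$. Hence $\|\hat G-G\|\lesssim\Delta$.

Next, $m_i-f_im=z_iG$, and by (5) the estimate of this vector errs by $O(\omega\sqrt V)$. A second use of (6) gives $\|\hat z_i-z_i\|\lesssim\omega\sqrt V+s\Delta$. Adding the error in $\hat f_i$ proves the lemma. ∎

**The pair probe.** In both cases of the definition of $\Phi$,

$$
\omega^2\le c_1N\eta\epsilon^2. \tag{7}
$$

Therefore

$$
|\tilde f_i-f_i|\lesssim\omega\big(s_i+\sqrt{f_i/N}\big)\lesssim\omega f_i/\sqrt{N\eta}\le\sqrt{c_1}\,f_i, \tag{8}
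$$

and $\tilde f_i\asymp f_i$. The pair probe has $\mathbb E[\phi_j^2\mid\theta]\lesssim1/(N\eta)$. Column $j$ of $G$ is $R\beta_j^\top/\tilde f_j$. These columns are bounded. If $j$ is novel for topic $k$, the column is $Re_k$ times a number of order one. So the pair probe is $V$-good with $V=1/(N\eta)$, and it has $\Delta=\omega/(N\eta)$.

If $N\le D$, then $\omega\sqrt V\le\Delta\le\sqrt{c_1}\,\epsilon$, and Lemma 4 gives loss $O(\epsilon)$.

**The case $N>D$.** Put $r=N\tau^2$, so that $N\eta\le r^D$. The second term of $\Phi$ gives

$$
\omega^2\le c_1N\eta\,r^D\epsilon^2/\tau^2\le c_1N\eta\,r^D. \tag{9}
$$

By (7) and (9), $\omega^2\le c_1\min(1,r^{2D})$, and so $\omega\le\sqrt{c_1}\min(1,r)$.

The statistic defining $Q_i$ has mean $s_i^2$. Its two factors are independent given the two weight vectors, so its standard deviation is $O(s_i^2+1/N)$. For small $c_1$, this and the first inequality of (8) give

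$$
|Q_i-s_i^2|\le\tfrac14(s_i^2+\tau^2),\qquad|\tilde f_i-f_i|\le s_i+\tau. \tag{10}
$$

We treat the three branches of Algorithm 1 in turn.

*Suppose $Q_{i^*}\ge\tau^2$.* By (10), $\frac35\tilde s^2\le s_{i^*}^2\le s^2\le\frac53\tilde s^2$. The power probe has $\mathbb E[\phi_j\mid\theta]=(u\theta)^j$, where $u=(\beta_{i^*}-\tilde f_{i^*}\mathbf 1)/\tilde s$. We have $\|u\|\lesssim1$, and the range of the entries of $u$ is at least $s_{i^*}/\tilde s\gtrsim1$. So Lemma 1(b) gives $\|zG\|\asymp\|z\|$.

Each factor of $\phi_j$ has conditional second moment $O(1+1/(N\tilde s^2))$. The probe is therefore $V$-good with

$$
V=1+(N\tilde s^2)^{-D}\le1+r^{-D}\le2/(N\eta).
$$

By (7) and (9), $\Delta^2\le2c_1$ and $\omega^2V\le2c_1\epsilon^2$. Since $\tau\le\tilde s\lesssim1$ and $D\ge1$,

$$
s^2\Delta^2\lesssim\frac{\omega^2}{N\eta}\big(1+\tau^2r^{-D}\big)=\omega^2\Phi\epsilon^2\le c_1\epsilon^2 .
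$$

Lemma 4 gives loss $O(\epsilon)$.

*Suppose $Q_{i^*}<\tau^2$ and $\tau=\epsilon$.* By (10), $s\lesssim\epsilon$. Hence $\|\tilde f_i\mathbf 1-\beta_i\|\lesssim\epsilon$ for every $i$.

*Suppose $Q_{i^*}<\tau^2$ and $\tau>\epsilon$.* Now $s\lesssim\tau$ and $r^D=N\eta$. For the pair probe, (9) gives $\Delta^2\le c_1\epsilon^2/\tau^2\le c_1$, and (7) gives $\omega^2V\le c_1\epsilon^2$. Lemma 4 again gives loss $O(\epsilon)$.

In every case the loss is at most $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ changes $\Phi$ by at most a constant factor, which proves the theorem. ∎

### A.5 Proof of Theorem 3

**Lemma 5.** *Let $\mu_0$ be a probability measure whose support $F$ is a finite set of integer vectors. Let $\nu$ be a signed measure on $F$ with zero total mass and zero first moment. There is $C=C(\mu_0,\nu)$ such that, whenever $t>0$ and $\mu_t=\mu_0+t\nu\ge\mu_0/2$,*
$$\|\mu_t^{*n}-\mu_0^{*n}\|_1\le Ct\quad\text{for all }n.$$

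**Proof.** Translate so that $0\in F$, and let $\mathcal G$ be the group generated by $F$. Write $[g]$ for the unit mass at $g$, and $\partial_g=[g]-[0]$. Let $\mu$ be either $\mu_0$ or $\mu_t$, and let $\alpha=\min_F\mu_0$.

For $g\in F\setminus\{0\}$, the measure $\mu$ contains the component $([0]+[g])/2$ with weight $\alpha$. Among $n$ summands, the number $B$ drawn from this component is $\mathrm{Bin}(n,\alpha)$. The $\ell_1$ distance between $\mathrm{Bin}(B,\frac12)$ and its unit shift is twice its largest atom, which is at most $2/\sqrt{B+1}$. Since $\mathbb E(B+1)^{-1}\le1/(\alpha(n+1))$,

$$
\|\partial_g*\mu^{*n}\|_1\le C/\sqrt{n+1}.
$$

By translation and the triangle inequality, this extends to each fixed $g\in\mathcal G$, with a constant depending on $g$. Splitting the summands into two halves then gives $\|\partial_g*\partial_h*\mu^{*n}\|_1\le C_{g,h}/(n+1)$.

Let $\mathcal I$ be the linear span of the measures $\partial_g*\partial_h$ with $g,h\in\mathcal G$. The identity $\partial_{g+h}=\partial_g+\partial_h+\partial_g*\partial_h$ shows that $g\mapsto\partial_g$ is additive modulo $\mathcal I$. Take a lattice basis $g_1,\dots,g_r$ of $\mathcal G$, and write $g=\sum_in_i(g)g_i$. Then

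$$
\nu=\sum_g\nu(g)\partial_g\equiv\sum_i\Big(\sum_g\nu(g)n_i(g)\Big)\partial_{g_i}=0\pmod{\mathcal I},
$$

because $\nu$ has zero first moment and the $g_i$ are linearly independent over $\mathbb R$. So $\nu\in\mathcal I$, and $\|\nu*\mu^{*n}\|_1\le C/(n+1)$.

Finally,

$$
\mu_t^{*n}-\mu_0^{*n}=t\sum_{j=0}^{n-1}\nu*\mu_t^{*j}*\mu_0^{*(n-1-j)} .
$$

In each of the $n$ terms one exponent is at least $(n-1)/2$, so each term has norm $O(1/n)$. ∎

**Completion of the proof.** Use the models of Section A.3 with $s=1/2$ and $t=60\epsilon$. For a document $w$, let $T(w)$ be its vector of order-$q$ indicators. The order-$q$ counts are the sum of $T$ over the corpus. By Lemma 2, a successful estimator forces the laws of this sum under $P$ and $P'$ to be at total variation distance at least $3/4$.

Let $\Omega$ be the set of documents with exactly one rare word. It has the same probability under both laws. The conditional laws on $\Omega$ have the form $\mu_0$ and $\mu_0+t\nu$, where $\mu_0$ and $\nu$ do not depend on $p$ or $t$. Since $t\le\kappa/2$, we have $\mu_0+t\nu\ge\mu_0/2$.

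We claim that every marginal of $\nu$ on $q$ positions vanishes. Split $\nu$ according to the position of the rare word. If that position is not among the $q$, the contributions of the words $k$ and $0$ cancel. If it is among them, each marginal mass is a multiple of

$$
\mathbb E\Big[y\prod_{i=1}^{q-1}(1+sx\xi_i)\Big],
$$

which is zero because $q-1<D$. Hence the image of $\nu$ under $T$ has zero mass and zero first moment.

Let $P''$ agree with $P'$ on $\Omega$ and with $P$ elsewhere. To compare $P$ with $P''$, condition on which documents belong to $\Omega$. The remaining documents have the same law in both cases. Lemma 5, applied to the images of $\mu_0$ and $\nu$ under $T$, bounds the total variation distance between the counts by $Ct$, uniformly in $M$ and $\eta$.

The laws $P'$ and $P''$ differ only on documents with at least two rare words. So Lemma 3 gives $\mathrm{KL}(P'\|P'')\le4N^2p^2t^2/\kappa$. By Pinsker's inequality and the triangle inequality,

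$$
\tfrac34\le Ct+\sqrt{2MN^2p^2t^2/\kappa}.
$$

For small $\epsilon$ the first term is at most $1/4$. Since $p=\eta/a_\wedge$ and $t=60\epsilon$, it follows that $M\ge c'(\eta\epsilon)^{-2}$. ∎
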